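\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\Ab{\mathbf{A}} \def\Bb{\mathbf{B}} \def\Cb{\mathbf{C}} \def\Gb{\mathbf{G}}
\def\Hb{\mathbf{H}} \def\Ib{\mathbf{I}} \def\Kb{\mathbf{K}} \def\Mb{\mathbf{M}}
\def\Nb{\mathbf{N}} \def\Ob{\mathbf{O}} \def\Tb{\mathbf{T}} \def\Ub{\mathbf{U}}
\def\Vb{\mathbf{V}} \def\Wb{\mathbf{W}} \def\Xb{\mathbf{X}} \def\Yb{\mathbf{Y}}
\def\Zb{\mathbf{Z}}
\def\eb{\mathbf{e}} \def\gb{\mathbf{g}} \def\ub{\mathbf{u}} \def\vb{\mathbf{v}}
\def\wb{\mathbf{w}} \def\xb{\mathbf{x}} \def\zb{\mathbf{z}} \def\zero{\mathbf{0}}
\def\Sig{\boldsymbol{\Sigma}} \def\Lamb{\boldsymbol{\Lambda}}
\def\lamb{\boldsymbol{\lambda}} \def\Pib{\boldsymbol{\Pi}}
\def\Xib{\boldsymbol{\Xi}} \def\Del{\boldsymbol{\Delta}}
\def\E{\mathbb{E}} \def\tod{\overset{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\newtheorem{Thm}{Theorem}[section]
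\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}

\title{On the Wishart equivalent of Maronna's robust PCA:\\ a proof by comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust principal component analysis (PCA) is commonly based on the eigenvalue decomposition (EVD) of an $M$-estimator of scatter. For complex elliptically symmetric data, Dra\v{s}kovi\'c, Breloy and Pascal obtained the limit law of the difference between this EVD and that of a coupled Wishart matrix, the Gaussian-Core Wishart Equivalent. Their derivation builds on earlier limit theorems for $M$-estimators. This paper gives a short proof that uses none of them. First, the $M$-estimator is trapped between two explicit matrices in the Loewner order. This one step replaces the usual separate proofs of consistency and asymptotic linearity. Second, the limit law is read from the eigenvalue equation and from the second moments of two scalar variables. The argument also gives the standard Gaussian regime and the principal subspace, and it needs no smoothness assumption on the weight function.
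\end{abstract}

\section{Introduction}

Many adaptive methods in signal processing depend on the data through the eigenvalues and eigenvectors of an estimated scatter matrix. When the samples are heavy tailed, a usual model is the family of Complex Elliptically Symmetric (CES) distributions \cite{OTKP}, and a usual estimate is one of Maronna's $M$-estimators \cite{Maronna}.

These estimators are only defined implicitly, and their asymptotic theory was built in several stages. In the real case, consistency and asymptotic normality were proved in \cite{Maronna} with the general theory of \cite{Huber67}, and the limiting covariance was given in \cite{Tyler}. The complex case appears in \cite{OTKP,Mahot}. In \cite{Mahot} it is deduced from the real one through two auxiliary estimators in twice the dimension. A self-contained treatment of the real case, not restricted to elliptical laws, is given in \cite{DPS}. It proceeds from convexity and coercivity of a criterion to continuity, and then differentiability, of its minimizer. Lastly, \cite{DP} coupled the $M$-estimator with a Wishart matrix, its Gaussian-Core Wishart Equivalent (GCWE), and computed their cross-covariance by inverting the Jacobian of the vectorized estimating equation.

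The main result of Dra\v{s}kovi\'c, Breloy and Pascal \cite[Theorem III.2]{DBP} is the limit law of the difference between the EVD of the $M$-estimator and that of its GCWE. It is obtained by applying the delta method to the results of \cite{OTKP,Mahot,DP}, so that most of its proof lies in the works above. In this paper we prove it directly from the estimating equation, in two parts:
\begin{itemize}
\item A comparison argument. We write down the expected first-order approximation of the whitened estimator and shift it by $\pm\varepsilon n^{-1/2}\Ib$. The fixed-point map moves the upper matrix down and the lower matrix up, which forces every solution to lie between them. The map is expanded only at these two explicit matrices. Hence no preliminary result on uniqueness, consistency or rate is needed, and no criterion function or reduction to the real case.
\item A moment computation. To first order, the whitened estimator minus its GCWE is an average of independent matrices $\xi\Tb+\eta\Ib$ with scalar $\xi$ and $\eta$. Both coefficients of the limit law follow from $\E[\xi^2]$ and $\E[\eta^2]$, without vectorization or Kronecker products.
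\end{itemize}

The theorems below are those of \cite{DBP}, and several ingredients of the proof are classical. Bracketing the root of a monotone equation is Huber's method for a scalar location parameter \cite{Huber64}. The extremal scaling argument behind our comparison is of the type used for uniqueness in \cite{Maronna}, and is standard for order-preserving subhomogeneous maps \cite{Yates,LN}. In large dimension, the same monotonicity has been used to control the $n$ weights of Maronna's estimator \cite{CPS,RKN}. Our first-order term is the known influence function, and the first-order perturbation formulas for the EVD are standard \cite{Anderson,CH,Bhatia}. What we have not seen elsewhere is the use of a matrix comparison at the scale $n^{-1/2}$ to obtain the linear expansion in one step.

Section \ref{sec:back} sets out the model. Sections \ref{sec:evd} and \ref{sec:sub} state the results for the EVD and for the principal subspace. Section \ref{sec:ex} gives examples and Section \ref{sec:concl} concludes. The complete proof of the main theorem occupies Appendices \ref{app:lemma} and \ref{app:evd}.

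\medskip
\textit{Notations} - The symbols $^T$, $^*$, $^H$ and $^+$ denote transposition, conjugation, conjugate transposition and pseudo-inversion, and $\|\cdot\|$ is the Euclidean or spectral norm. For Hermitian matrices, $\Mb\preceq\Nb$ (resp. $\Mb\prec\Nb$) means that $\Nb-\Mb$ is positive semidefinite (resp. definite). The matrix $\Kb$ is defined by $\Kb\vect(\Mb)=\vect(\Mb^T)$. We write $\mathcal{GCN}(\zero,\Cb,\mathbf{P})$ for the centered complex Gaussian law with covariance $\Cb$ and pseudo-covariance $\mathbf{P}$, and $\mathcal{CN}(\zero,\Cb)$ when $\mathbf{P}=\zero$. The dimension $p$ is fixed, and $\tod$, $o_P$, $O_P$ refer to $n\to\infty$. Weyl's inequality is the fact that the $j$th largest eigenvalues of Hermitian matrices $\Mb$ and $\Mb+\Del$ differ by at most $\|\Del\|$ \cite{Bhatia}.

\section{Background}
\label{sec:back}

\subsection{CES distributions and Gaussian cores}

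Let $\gb\sim\mathcal{CN}(\zero,\Ib)$ in $\mathbb{C}^p$, and put $R=\|\gb\|^2$ and $\vb=\gb/\|\gb\|$. The vector $\vb$ is uniform on the unit sphere and independent of $R$, which has a Gamma law with $\E[R]=p$ and $\E[R^2]=p(p+1)$. Dividing the Gaussian moments of $\gb$ by those of $R$ gives
\begin{equation}
\label{sphere}
\E[\vb\vb^H]=\frac{\Ib}{p},\qquad
\E[v_jv_k^*v_l^*v_m]=\frac{\delta_{jk}\delta_{lm}+\delta_{jl}\delta_{km}}{p(p+1)}.
\end{equation}
Let $\Sig=\Ab\Ab^H\succ\zero$ with $\Ab\in\mathbb{C}^{p\times p}$. A centered CES vector with scatter matrix $\Sig$ and its Gaussian core are
\[
\zb=\sqrt{\mathcal{Q}}\,\Ab\vb,\qquad \xb=\Ab\gb,
\]
where $\mathcal{Q}$ has a density on $(0,\infty)$. In \cite{DBP}, $\mathcal{Q}$ is taken independent of $\gb$. We only assume that the pair $(\mathcal{Q},R)$ is independent of $\vb$. An index $i=1,\dots,n$ denotes independent copies of these variables.

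\subsection{$M$-estimators and GCWE}

The $M$-estimator $\widehat\Sig$ is a positive definite solution of the first equation below, and its GCWE is defined by the second:
\begin{equation}
\label{mest}
\widehat\Sig=\frac1n\sum_{i=1}^n u\big(\zb_i^H\widehat\Sig^{-1}\zb_i\big)\zb_i\zb_i^H,
\qquad
\widehat\Sig_{\rm GCWE}=\frac1n\sum_{i=1}^n\xb_i\xb_i^H .
\end{equation}
Put $\Psi(s)=su(s)$. As in \cite{DBP}, let $\sigma>0$ solve $\E[\Psi(\sigma\mathcal{Q})]=p$, and write $t=\sigma\mathcal{Q}$. Of Maronna's conditions (see \cite{Maronna} or \cite[Section II-C]{Mahot}) we keep only the following:
\begin{itemize}
\item $u$ is nonnegative, continuous and nonincreasing on $[0,\infty)$;
\item $\Psi$ is nondecreasing and $\E[\Psi^2(t)]<\infty$ (Maronna takes $\Psi$ bounded).
\end{itemize}
A monotone function is differentiable almost everywhere and $t$ has a density. So $\Psi'(t)$ and $u'(t)$ exist almost surely, and
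\begin{equation}
\label{slope}
0\le -t^2u'(t)=\Psi(t)-t\Psi'(t)\le\Psi(t).
\end{equation}

\subsection{Asymptotic coefficients}

Define
\[
a=\E[\Psi^2(t)],\qquad b=\E[\Psi(t)R],\qquad \mu=\E[t\Psi'(t)],\qquad c=p^2+\mu .
\]
The coefficients of \cite{DBP} are
\begin{align}
\vartheta_1&=\frac{ap(p+1)}{c^2}, &
\vartheta_2&=\frac{a-p^2}{\mu^2}-\frac{a(p+1)}{c^2},\label{theta}\\
\sigma_1&=\vartheta_1+1-\frac{2b}{c}, &
\sigma_2&=\vartheta_2+\frac{2p(c-b)}{c\mu}.\label{sigma}
\end{align}
These formulas presuppose that $\mu=c-p^2$ is not zero. Since $\Psi'\ge0$, we thus have $\mu>0$ throughout.

\section{Asymptotics of the eigenvalue decomposition}
\label{sec:evd}

Write $\Sig=\Ub\Lamb\Ub^H$, with $\Ub=[\ub_1,\dots,\ub_p]$ unitary and $\Lamb={\rm diag}(\lamb)$. In this section $\lambda_1>\dots>\lambda_p>0$. Let $\widehat\lamb^{M}$, $\widehat\ub_j^{M}$ be the ordered eigenvalues and the unit eigenvectors of $\widehat\Sig$, and let $\widehat\lamb^{\rm GCWE}$, $\widehat\ub_j^{\rm GCWE}$ be those of $\widehat\Sig_{\rm GCWE}$. In both cases the phase is chosen so that $\ub_j^H\widehat\ub_j\ge0$. Put
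\[
\Pib_j^\bot=\Ib-\ub_j\ub_j^H,\qquad
\Xib_j=\vartheta_1\lambda_j\Ub\Lamb\big((\lambda_j\Ib-\Lamb)^+\big)^2\Ub^H
=\vartheta_1\sum_{k\ne j}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}\ub_k\ub_k^H .
\]

\begin{Thm}[Standard asymptotic regime \cite{DBP}]
\label{thm:std}
Under the assumptions of Section \ref{sec:back}, for every $j$,
\[
\left\{
\begin{array}{l}
\sqrt n\,\big(\sigma\widehat\lamb^{M}-\lamb\big)\tod\mathcal{N}\big(\zero,\vartheta_1\Lamb^2+\vartheta_2\lamb\lamb^T\big),\\[3pt]
\sqrt n\,\Pib_j^\bot\widehat\ub_j^{M}\tod\mathcal{CN}(\zero,\Xib_j).
\end{array}
\right.
\]
\end{Thm}

\begin{Thm}[GCWE, main theorem of \cite{DBP}]
\label{thm:main}
Under the assumptions of Section \ref{sec:back}, for every $j$,
\[
\left\{
\begin{array}{l}
\sqrt n\,\big(\sigma\widehat\lamb^{M}-\widehat\lamb^{\rm GCWE}\big)\tod\mathcal{N}\big(\zero,\sigma_1\Lamb^2+\sigma_2\lamb\lamb^T\big),\\[3pt]
\sqrt n\,\Pib_j^\bot\big(\widehat\ub_j^{M}-\widehat\ub_j^{\rm GCWE}\big)\tod\mathcal{CN}\big(\zero,(\sigma_1/\vartheta_1)\,\Xib_j\big).
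\end{array}
\right.
\]
\end{Thm}
\begin{IEEEproof}
Both theorems are proved in Appendix \ref{app:evd}.
\end{IEEEproof}

\begin{remark}
Some convention on the phases is necessary in Theorem \ref{thm:main}, since changing the sign of one eigenvector turns the difference into a sum. In \cite{DBP} it is implicit in the use of a differentiable, scale invariant eigenvector map. Our proof uses the convention only to get $\widehat\ub_j\to\ub_j$ in probability, so it applies unchanged to any such map.
\end{remark}

\section{Asymptotics of the principal subspace}
\label{sec:sub}

Suppose now that $\Sig=\Ub_r\Lamb_r\Ub_r^H+\gamma^2\Ib$, where $\Ub_r=[\ub_1,\dots,\ub_r]$, $\Lamb_r\succ\zero$ is diagonal and $\gamma>0$. Repeated eigenvalues are allowed. Let $\Pib_r=\Ub_r\Ub_r^H$, and let $\widehat\Pib_r^M$ and $\widehat\Pib_r^{\rm GCWE}$ be the orthogonal projectors onto the span of the $r$ leading eigenvectors of $\widehat\Sig$ and $\widehat\Sig_{\rm GCWE}$. Put
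\[
\Sig_{\Pib}=\Gb^T\otimes\Cb+\Cb^T\otimes\Gb,\qquad
\Gb=\Ub_r\big(\gamma^2\Lamb_r^{-2}+\Lamb_r^{-1}\big)\Ub_r^H,\qquad
\Cb=\gamma^2(\Ib-\Pib_r).
\]

\begin{Thm}[Standard asymptotic regime \cite{DBP}]
\label{thm:substd}
Under the assumptions of Section \ref{sec:back},
\[
\sqrt n\,\vect\big(\widehat\Pib_r^M-\Pib_r\big)\tod\mathcal{GCN}\big(\zero,\vartheta_1\Sig_{\Pib},\vartheta_1\Sig_{\Pib}\Kb\big).
\]
\end{Thm}

\begin{Thm}[GCWE \cite{DBP}]
\label{thm:sub}
Under the assumptions of Section \ref{sec:back},
\[
\sqrt n\,\vect\big(\widehat\Pib_r^M-\widehat\Pib_r^{\rm GCWE}\big)\tod\mathcal{GCN}\big(\zero,\sigma_1\Sig_{\Pib},\sigma_1\Sig_{\Pib}\Kb\big).
\]
\end{Thm}
\begin{IEEEproof}
Both theorems are proved in Appendix \ref{app:sub}.
\end{IEEEproof}

\section{Examples}
\label{sec:ex}

The following examples are not used in the proofs. They show what is gained from the weaker assumptions of Section \ref{sec:back}.

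\subsection{Compound-Gaussian data and Student's $M$-estimator}

The coupling between the data and their cores enters the results only through $b$. If $\mathcal{Q}$ is independent of $\gb$, then $b=p^2$. Suppose instead that $\mathcal{Q}=\tau R$ with $\tau>0$ independent of $\gb$, so that $\zb=\sqrt\tau\,\xb$. Integration by parts against the Gamma density gives $\E[(R-p)\varphi(R)]=\E[R\varphi'(R)]$ for Lipschitz $\varphi$. The function $\Psi$ is Lipschitz with constant $u(0)$, so we may take $\varphi(R)=\Psi(\sigma\tau R)$ conditionally on $\tau$. This yields $b=c$, that is,
\[
\sigma_1=\vartheta_1-1,\qquad \sigma_2=\vartheta_2 .
\]
The values listed in \cite[Table I]{DBP} for Student's $M$-estimator satisfy these two relations. They thus correspond to the second coupling, which is the one used for this example in \cite{DP}. Our proof covers both couplings.

\subsection{Huber's $M$-estimator}

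Let $\Psi(s)=\min(s,k^2)/\beta$ with $k^2/\beta>p$. The equation $\E[\Psi(t)]=p$ forces $\mathbb{P}(t<k^2)>0$, and hence $\mu=\E[t\,\mathbf{1}_{t<k^2}]/\beta>0$. All four theorems therefore apply, although $\Psi$ has a corner at $k^2$.

\section{Conclusion}
\label{sec:concl}

This paper has derived the Wishart equivalence for the EVD of Maronna's $M$-estimators from the law of large numbers and the central limit theorem for independent vectors. The monotonicity of $u$ and $\Psi$, usually invoked to show that the estimator is well defined, also locates it to within $o_P(n^{-1/2})$. The limit laws of the eigenvalues, the eigenvectors and the principal subspace then follow, in both regimes, from one covariance formula.

\appendices
\section*{Appendices}

We first whiten the data. Every factor of $\Sig$ has the form $\Ab=\Ub\Lamb^{1/2}\Ob$ with $\Ob$ unitary. Replacing $\gb$ by $\Ob\gb$, we may assume that $\Ab=\Ub\Lamb^{1/2}$. Define $\Vb$ and $\Wb$ by
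\begin{equation}
\label{white}
\sigma\widehat\Sig=\Ab\Vb\Ab^H,\qquad \widehat\Sig_{\rm GCWE}=\Ab\Wb\Ab^H .
\end{equation}
Then Eq. \eqref{mest} says that $\Wb=\frac1n\sum_i\gb_i\gb_i^H$ and $\Vb=F(\Vb)$, where
\[
F=\frac1n\sum_{i=1}^n f_i,\qquad
f_i(\Mb)=t_i\,u\big(t_i\vb_i^H\Mb^{-1}\vb_i\big)\,\vb_i\vb_i^H\quad(\Mb\succ\zero).
\]
The four theorems rest on the following expansion.

\begin{lemma}
\label{lem}
Let $\overline{\Yb}=\frac1n\sum_i\Yb_i$, where
\[
\Yb_i=\frac{p(p+1)}{c}\,\Psi(t_i)\,\Tb_i+\frac{\Psi(t_i)-p}{\mu}\,\Ib,
\qquad \Tb_i=\vb_i\vb_i^H-\frac{\Ib}{p}.
\]
Then $\Vb=\Ib+\overline{\Yb}+o_P(n^{-1/2})$.
\end{lemma}

\section{Proof of Lemma \ref{lem}}
\label{app:lemma}

\begin{IEEEproof}
\textit{Step 1: Comparison.} For $\Mb,\Nb\succ\zero$ and $\alpha\ge1$,
\begin{equation}
\label{order}
\Mb\preceq\alpha\Nb\quad\Longrightarrow\quad f_i(\Mb)\preceq\alpha f_i(\Nb).
\end{equation}
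Indeed, $\Mb^{-1}\succeq\Nb^{-1}/\alpha$, the function $u$ is nonincreasing, and $u(s/\alpha)\le\alpha u(s)$ because $\Psi$ is nondecreasing. It follows that
\begin{equation}
\label{compare}
\Mb\preceq F(\Mb)\ \text{ and }\ F(\Nb)\preceq\Nb,\ \text{ one of them with }\prec,
\quad\Longrightarrow\quad \Mb\prec\Nb .
\end{equation}
Otherwise the least $\alpha$ such that $\Mb\preceq\alpha\Nb$ would be at least $1$. The chain $\Mb\preceq F(\Mb)\preceq\alpha F(\Nb)\preceq\alpha\Nb$ would then give $\Mb\prec\alpha\Nb$, contradicting minimality.

\medskip
\textit{Step 2: Expansion of $F$ at $\Ib$.} By the chain rule and Eq. \eqref{slope}, $f_i$ is almost surely differentiable at $\Ib$. For Hermitian $\Hb$, its derivative and, by Eq. \eqref{sphere}, the mean of this derivative are
\[
f_i'(\Hb)=\big(\Psi(t_i)-t_i\Psi'(t_i)\big)(\vb_i^H\Hb\vb_i)\,\vb_i\vb_i^H,
\qquad
D(\Hb)=\frac{p-\mu}{p(p+1)}\big(\Hb+\tr(\Hb)\Ib\big).
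\]
For $0<\delta<1$, put
\[
\rho_i(\delta)=\sup_{0<\|\Hb\|\le\delta}\frac{\|f_i(\Ib+\Hb)-f_i(\Ib)-f_i'(\Hb)\|}{\|\Hb\|},
\]
which tends to $0$ almost surely as $\delta\to0$. Two applications of Eq. \eqref{order} give
\[
(1-\|\Hb\|)f_i(\Ib)\preceq f_i(\Ib+\Hb)\preceq(1+\|\Hb\|)f_i(\Ib).
\]
Since $\|f_i(\Ib)\|=\Psi(t_i)$ and $\|f_i'(\Hb)\|\le\Psi(t_i)\|\Hb\|$, we get $\rho_i(\delta)\le2\Psi(t_i)$. Hence $\E[\rho_1(\delta)]\to0$ by dominated convergence, and $\frac1n\sum_i\rho_i(n^{-1/4})=o_P(1)$ by Markov's inequality. Also, by the law of large numbers, $\frac1n\sum_if_i'\to D$ in the finite-dimensional space of linear maps. So for any random Hermitian $\Hb=O_P(n^{-1/2})$, which may depend on the sample,
\begin{equation}
\label{taylor}
F(\Ib+\Hb)=F(\Ib)+D(\Hb)+o_P(n^{-1/2}).
\end{equation}

\medskip
\textit{Step 3: The two bounds.} The linear map $L(\Hb)=\Hb-D(\Hb)$ multiplies traceless matrices by $c/(p(p+1))$ and multiplies $\Ib$ by $\mu/p$. Thus $L(\Yb_i)=\Psi(t_i)\vb_i\vb_i^H-\Ib$, and averaging gives $L(\overline{\Yb})=F(\Ib)-\Ib$. The $\Yb_i$ are independent copies of a centered, square integrable matrix, so $\overline{\Yb}=O_P(n^{-1/2})$. Fix $\varepsilon>0$ and put
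\[
\Bb_\pm=\Ib+\overline{\Yb}\pm\frac{\varepsilon}{\sqrt n}\,\Ib .
\]
By Eq. \eqref{taylor},
\[
\Bb_\pm-F(\Bb_\pm)=L(\Bb_\pm-\Ib)-L(\overline{\Yb})+o_P(n^{-1/2})
=\pm\frac{\mu\varepsilon}{p\sqrt n}\,\Ib+o_P(n^{-1/2}).
\]
As $\mu>0$, with probability tending to one we have $\Bb_\pm\succ\zero$, $\Bb_-\prec F(\Bb_-)$ and $F(\Bb_+)\prec\Bb_+$. On this event, Eq. \eqref{compare} and $\Vb=F(\Vb)$ give $\Bb_-\prec\Vb\prec\Bb_+$, that is, $\sqrt n\,\|\Vb-\Ib-\overline{\Yb}\|<\varepsilon$.
\end{IEEEproof}

\begin{remark}
No existence or uniqueness theorem is needed for $\widehat\Sig$. On the last event the bounds hold for every solution. There is also at least one: by Eq. \eqref{order} with $\alpha=1$, the iterates of $F$ from $\Bb_-$ increase and stay below $\Bb_+$, and their limit is a fixed point because $F$ is continuous.
\end{remark}

\section{Proof of Theorems \ref{thm:std} and \ref{thm:main}}
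\label{app:evd}

\begin{IEEEproof}
\textit{Step 1: Central limit theorem.} We have $\gb\gb^H-\Ib=R\,\Tb+\frac{R-p}{p}\Ib$ with $\Tb=\vb\vb^H-\Ib/p$. By Lemma \ref{lem}, $\Vb-\Wb$ is therefore, up to $o_P(n^{-1/2})$, the average of $n$ independent copies of $\xi\Tb+\eta\Ib$, where
\begin{equation}
\label{xieta}
\xi=\frac{p(p+1)}{c}\Psi(t)-R,\qquad \eta=\frac{\Psi(t)-p}{\mu}-\frac{R-p}{p}.
\end{equation}
The pair $(\xi,\eta)$ is independent of $\Tb$, both $\eta$ and $\Tb$ are centered, and Eq. \eqref{sphere} gives
\[
\E[T_{jk}T_{lm}^*]=\frac{\delta_{jl}\delta_{km}-\delta_{jk}\delta_{lm}/p}{p(p+1)}.
\]
By the central limit theorem, $\sqrt n(\Vb-\Wb)\tod\Zb$, a centered Gaussian Hermitian matrix with
\begin{equation}
\label{cov}
\E[Z_{jk}Z_{lm}^*]=s_1\delta_{jl}\delta_{km}+s_2\delta_{jk}\delta_{lm},\qquad
s_1=\frac{\E[\xi^2]}{p(p+1)},\qquad s_2=\E[\eta^2]-\frac{s_1}{p}.
\end{equation}
Expanding the two squares, and using $b\mu-(b-p^2)c=p^2(c-b)$, we find
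\begin{align*}
s_1&=\frac{ap(p+1)}{c^2}-\frac{2b}{c}+1=\sigma_1,\\
s_2&=\frac{a-p^2}{\mu^2}-\frac{2(b-p^2)}{p\mu}+\frac1p-\frac{s_1}{p}
=\vartheta_2+\frac2p\Big(\frac bc-\frac{b-p^2}{\mu}\Big)=\sigma_2 .
\end{align*}

\medskip
\textit{Step 2: The eigenvalue equation.} By Eq. \eqref{white}, in the basis $\ub_1,\dots,\ub_p$ the matrices $\sigma\widehat\Sig$ and $\widehat\Sig_{\rm GCWE}$ take the form $\Lamb+\Del$, with
\[
\Del=\Lamb^{1/2}(\Vb-\Ib)\Lamb^{1/2}\qquad\text{and}\qquad\Del=\Lamb^{1/2}(\Wb-\Ib)\Lamb^{1/2}
\]
respectively. In both cases $\Del=O_P(n^{-1/2})$. Let $(\ell,\wb)$ be the $j$th eigenpair of $\Lamb+\Del$, with $\|\wb\|=1$ and $w_j\ge0$. Row $k$ of the eigenvalue equation is
\begin{equation}
\label{row}
(\ell-\lambda_k)\,w_k=(\Del\wb)_k .
\end{equation}
Weyl's inequality gives $\ell\to\lambda_j$ in probability. So Eq. \eqref{row} shows that $w_k\to0$ for $k\ne j$, and therefore $\wb$ tends in probability to the $j$th coordinate vector. The right-hand side of Eq. \eqref{row} is then $\Delta_{kj}+o_P(n^{-1/2})$, whence
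\begin{equation}
\label{perturb}
\ell-\lambda_j=\Delta_{jj}+o_P(n^{-1/2}),\qquad
w_k=\frac{\Delta_{kj}}{\lambda_j-\lambda_k}+o_P(n^{-1/2})\quad(k\ne j).
\end{equation}
Subtract these expansions for the two choices of $\Del$. By Step 1, jointly in $j$,
\[
\sqrt n\big(\sigma\widehat\lambda_j^{M}-\widehat\lambda_j^{\rm GCWE}\big)\tod\lambda_jZ_{jj},\qquad
\sqrt n\,\Pib_j^\bot\big(\widehat\ub_j^{M}-\widehat\ub_j^{\rm GCWE}\big)\tod
\sum_{k\ne j}\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j-\lambda_k}Z_{kj}\ub_k .
\]
By Eq. \eqref{cov}, the real vector $(\lambda_jZ_{jj})_j$ has covariance $s_1\Lamb^2+s_2\lamb\lamb^T$. For $k,l\ne j$, the same equation gives $\E[Z_{kj}Z_{lj}^*]=s_1\delta_{kl}$ and $\E[Z_{kj}Z_{lj}]=\E[Z_{kj}Z_{jl}^*]=0$. The second limit is thus $\mathcal{CN}(\zero,(s_1/\vartheta_1)\Xib_j)$. This proves Theorem \ref{thm:main}.

For Theorem \ref{thm:std}, replace $\Wb$ by $\Ib$. This deletes the terms $R$ and $(R-p)/p$ in Eq. \eqref{xieta}, so that Eq. \eqref{cov} gives $(s_1,s_2)=(\vartheta_1,\vartheta_2)$. Step 2 is unchanged.
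\end{IEEEproof}

\section{Proof of Theorems \ref{thm:substd} and \ref{thm:sub}}
\label{app:sub}

\begin{IEEEproof}
Lemma \ref{lem} and Step 1 of Appendix \ref{app:evd} do not require distinct eigenvalues, so only Eq. \eqref{perturb} has to be replaced. Here $\lambda_j>\gamma^2$ for $j\le r$ and $\lambda_j=\gamma^2$ for $j>r$. Choose a real polynomial $h$ with $h(\lambda_j)=\mathbf{1}_{j\le r}$ and $h'(\lambda_j)=0$ for all $j$. By Weyl's inequality, the principal projector of $\Lamb+\Del$ equals $h(\Lamb+\Del)+O(\|\Del\|^2)$ as $\Del\to\zero$. Expanding each power of $\Lamb+\Del$ gives the Daleckii--Krein formula \cite{Bhatia}
\[
\big(h(\Lamb+\Del)-h(\Lamb)\big)_{kj}=\frac{h(\lambda_j)-h(\lambda_k)}{\lambda_j-\lambda_k}\,\Delta_{kj}+O(\|\Del\|^2),
\]
where the quotient means $h'(\lambda_j)=0$ if $\lambda_j=\lambda_k$. In either regime, $\sqrt n$ times the difference of the projectors therefore converges in law to
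\[
\Xb=\sum_{j\le r<k}\frac{\gamma\sqrt{\lambda_j}}{\lambda_j-\gamma^2}\big(Z_{kj}\ub_k\ub_j^H+Z_{jk}\ub_j\ub_k^H\big).
\]
By Eq. \eqref{cov}, the $p(p-1)$ off-diagonal entries of $\Zb$ are orthogonal in $L^2$, each with variance $s_1$. Moreover,
\[
\vect(\ub_k\ub_j^H)\vect(\ub_k\ub_j^H)^H=(\ub_j\ub_j^H)^T\otimes\ub_k\ub_k^H,\qquad
\Gb=\sum_{j\le r}\frac{\lambda_j\,\ub_j\ub_j^H}{(\lambda_j-\gamma^2)^2},\qquad
\Cb=\gamma^2\sum_{k>r}\ub_k\ub_k^H .
\]
So $\vect(\Xb)$ has covariance $s_1\Sig_{\Pib}$. Since $\Xb$ is Hermitian, $\vect(\Xb)^T=\vect(\Xb)^H\Kb$, and the pseudo-covariance is $s_1\Sig_{\Pib}\Kb$. Finally, $s_1=\vartheta_1$ in Theorem \ref{thm:substd} and $s_1=\sigma_1$ in Theorem \ref{thm:sub}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{OTKP} E. Ollila, D. E. Tyler, V. Koivunen, and H. V. Poor, ``Complex elliptically symmetric distributions: Survey, new results and applications,'' \emph{IEEE Trans. Signal Process.}, vol. 60, no. 11, pp. 5597--5625, 2012.

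\bibitem{Maronna} R. A. Maronna, ``Robust $M$-estimators of multivariate location and scatter,'' \emph{Ann. Statist.}, vol. 4, no. 1, pp. 51--67, 1976.

\bibitem{Huber67} P. J. Huber, ``The behavior of maximum likelihood estimates under nonstandard conditions,'' in \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol. 1, 1967, pp. 221--233.

\bibitem{Tyler} D. E. Tyler, ``Radial estimates and the test for sphericity,'' \emph{Biometrika}, vol. 69, no. 2, pp. 429--436, 1982.

\bibitem{Mahot} M. Mahot, F. Pascal, P. Forster, and J.-P. Ovarlez, ``Asymptotic properties of robust complex covariance matrix estimates,'' \emph{IEEE Trans. Signal Process.}, vol. 61, no. 13, pp. 3348--3356, 2013.

\bibitem{DPS} L. D\"umbgen, M. Pauly, and T. Schweizer, ``$M$-functionals of multivariate scatter,'' \emph{Statist. Surveys}, vol. 9, pp. 32--105, 2015.

\bibitem{DP} G. Dra\v{s}kovi\'c and F. Pascal, ``New insights into the statistical properties of $M$-estimators,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018; arXiv:1710.09945.

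\bibitem{DBP} G. Dra\v{s}kovi\'c, A. Breloy, and F. Pascal, ``On the asymptotics of Maronna's robust PCA,'' arXiv:1811.02069, 2018; \emph{IEEE Trans. Signal Process.}, vol. 67, 2019. Numbering refers to the arXiv text.

\bibitem{Huber64} P. J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol. 35, no. 1, pp. 73--101, 1964.

\bibitem{Yates} R. D. Yates, ``A framework for uplink power control in cellular radio systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 13, no. 7, pp. 1341--1347, 1995.

\bibitem{LN} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\bibitem{CPS} R. Couillet, F. Pascal, and J. W. Silverstein, ``The random matrix regime of Maronna's $M$-estimator with elliptically distributed samples,'' \emph{J. Multivariate Anal.}, vol. 139, pp. 56--78, 2015.

\bibitem{RKN} E. Romanov, G. Kur, and B. Nadler, ``Tyler's and Maronna's $M$-estimators: Non-asymptotic concentration results,'' arXiv:2206.10167, 2022.

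\bibitem{Anderson} T. W. Anderson, ``Asymptotic theory for principal component analysis,'' \emph{Ann. Math. Statist.}, vol. 34, no. 1, pp. 122--148, 1963.

\bibitem{CH} C. Croux and G. Haesbroeck, ``Principal component analysis based on robust estimators of the covariance or correlation matrix: Influence functions and efficiencies,'' \emph{Biometrika}, vol. 87, no. 3, pp. 603--618, 2000.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\end{thebibliography}

\end{document}
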